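\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Rmk}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\ep}{\varepsilon}
\newcommand{\sg}{\bar\sigma}
\allowdisplaybreaks
\begin{document}

\title{The Round Complexity of Semi-Supervised Federated Learning for Every
Pseudo-Label Budget: Algorithm Design and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In semi-supervised federated learning, a shared nonconvex model is trained
together with private pseudo labels, which a device can update only when it is
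sampled. For $m$ of $N$ devices per round and one pseudo-label gradient step per
visit, the main theorem of Wang, Xu, Yuan and Quek gives
$O((N/m)^{3/2}\ep^{-2}+(N/m)\sigma^2\ep^{-4})$ rounds. We improve this theorem
for a stronger optimality gap, which covers the pseudo labels of all devices,
and we determine how the round complexity depends on the number $J$ of
pseudo-label steps per visit. For $J=1$, a fixed pseudo-label condition number
$\kappa$ above an absolute constant, $m\le\sqrt N$ and moderate noise, the
optimal number of rounds is
\[
\ep^{-2}\,\frac Nm\,\exp\!\big(-\Theta(\sqrt{\log N})\big).
\]
Thus one can beat a full pass over the devices per model step by more than any
power of $\log N$, but not by any power of $N$. A polynomial gain first appears
at $J=\Theta(\sqrt\kappa\log N)$. Our algorithm, FedPoll, exploits the few
devices that happen to be sampled repeatedly within a short time. It allows
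arbitrary data heterogeneity, weights and sample budgets, and its $\ep^{-4}$ term
has linear speedup and no dependence on $\kappa$. The lower bound holds for all
randomized algorithms. For uniform weights and budgets, $\kappa$ between an
absolute constant and $N$, and $m\le\sqrt{\kappa N}$, it matches the upper bound
for every $J$ and every noise level, up to absolute constants (one of them in
the exponent) and an additive start-up cost.
\end{abstract}

\begin{IEEEkeywords}
Federated learning, semi-supervised learning, partial participation, variance
reduction, lower bounds.
\end{IEEEkeywords}

\section{Introduction}

Most of the data held by edge devices carry no labels. Semi-supervised federated
learning (FL) uses such data by treating the missing labels as optimization
variables, called pseudo labels. The training problem then has one shared block,
the model, and one private block on each device.

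Wang, Xu, Yuan and Quek \cite{wang} study this problem with smooth costs that are
nonconvex in the model and strongly convex in the pseudo labels. Their algorithm,
FedCPSL, samples $m$ of the $N$ devices in each round, and each sampled device
takes one gradient step on its pseudo labels. After optimizing the step size,
their main result \cite[Theorem 1]{wang} brings their optimality gap below
$\ep^2$ in
\begin{equation}\label{eq:old}
O\bigg(\Big(\frac Nm\Big)^{3/2}\frac{L\Delta}{\ep^2}
+\frac Nm\,\frac{L\Delta\sigma^2}{S\ep^4}\bigg)
\end{equation}
rounds. Here $L$ is the smoothness constant, $\sigma^2/S$ is the mini-batch
variance, and $\Delta$ is the initial suboptimality of their potential function.
Two obstacles stand in the way of a sharp result.
\begin{itemize}
\item \emph{Stale pseudo labels.} A device waits about $N/m$ rounds between
visits, and its pseudo labels become outdated as the model moves. The gap in
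\cite{wang} counts only the pseudo-label movement of the active devices, so it
discounts this error by a factor $m/N$.
\item \emph{Limited local work.} One visit removes only part of the error. What
remains biases the gradient reported by the device, and averaging over more
devices does not reduce this bias.
\end{itemize}
Together they suggest that each full-size model step costs a pass over the
devices, that is, $N/m$ rounds. We show that this is false, and we find how much
can be saved.

\subsection{Related works}

Without private variables, SCAFFOLD \cite{scaffold} has the participation factor
$(N/m)^{2/3}$ in its $\ep^{-2}$ term, and SCAFFOLD-M \cite{cheng} improves it to
$1+N^{2/3}/m$. For finite sums with exact gradients, SPIDER \cite{spider} and PAGE
\cite{page} use $O(N+\sqrt N L\Delta\ep^{-2})$ component gradients. Peng, Tang and
Jia \cite{peng} recently proved this optimal for individually smooth components.
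SPIDER-EM \cite{fort} obtains the factor $\sqrt N$ for latent-variable models when
the sampled latent variables are computed exactly. To apply these results here,
each sampled device would have to solve its pseudo-label problem.

The closest results with inexact private updates concern partial model
personalization. They are FedSim and FedAlt \cite{pillutla}, and the sharper
FedAvg-P and Scaffold-P of Chen, Cao, Yuan and Wen \cite{chen}. These works allow
nonconvex private blocks, and Scaffold-P needs no bound on heterogeneity. Like
\cite{wang}, the criterion of \cite{chen} weights the private gradients by $m/N$.
Converting it into a bound on the suboptimality of all pseudo labels costs a
factor of up to $\kappa N/m$, where $\kappa$ is the condition number of the
pseudo-label problems. The bounds of \cite{hu} for multi-block bilevel problems
are also linear in the number of blocks. Mishchenko et al.\ \cite{ffgg} solve the
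private problem before computing a shared gradient, as we do, but they assume
cocoercivity and a common solution. We know of no earlier result that gives the
dependence of the round complexity on the number of private steps per visit.

\subsection{Contribution}

{\bf 1) Algorithm design:} We propose FedPoll. It estimates each gradient from
the devices that are sampled several times in a short window, since these have
had time to correct their pseudo labels.

{\bf 2) Convergence analysis:} Theorem \ref{thm:up} covers every budget $J$ of
pseudo-label steps per visit, for a gap that dominates the one in \cite{wang}.
Take $J=1$ as in \cite{wang}, uniform weights and fixed $\kappa$. The second term
of \eqref{eq:old} then drops by a factor $N$. The factor $(N/m)^{3/2}$ drops to at
most $N/m$, and to $(N/m)e^{-c\sqrt{\log N}}$ under the conditions of
Corollary \ref{cor:one}.

{\bf 3) Lower bound:} Theorem \ref{thm:low} gives a bound of the same form for
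all randomized algorithms, with no limit on message size. It captures the joint
dependence on $N$, $m$, $\kappa$, $J$ and the noise.

{\bf Synopsis:} Section \ref{sec:prob} sets up the problem, and Section
\ref{sec:alg} describes FedPoll. Section \ref{sec:conv} states the results, and
Section \ref{sec:concl} closes with open questions. The proofs are in the
appendices. The paper is theoretical and reports no experiments.

\section{Problem formulation}\label{sec:prob}

We consider the problem treated in \cite[Theorem 1]{wang},
\begin{equation}\label{eq:prob}
\min_{\theta\in\Rb^d,\ \nu_i\in\Vc_i}\ f(\theta,\nu)\triangleq
\sum_{i=1}^N\omega_if_i(\theta,\nu_i).
\end{equation}
The weights $\omega_i\ge0$ sum to one. Each $\Vc_i$ is a nonempty closed convex
set, such as a product of simplices or the whole space. We write
$\|\nu\|_\omega^2=\sum_i\omega_i\|\nu_i\|^2$ and
\[
\nu_i^*(\theta)=\arg\min_{\nu_i\in\Vc_i}f_i(\theta,\nu_i),\quad
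\varphi_i(\theta)=f_i(\theta,\nu_i^*(\theta)),\quad
\varphi=\sum_i\omega_i\varphi_i,\quad
\Ec(\theta,\nu)=f(\theta,\nu)-\varphi(\theta).
\]

In each round, a uniformly random set of $m$ devices is active, independently of
the past. A round in which device $i$ is active is a \emph{visit} to $i$. During a
visit, the device receives a message from the server, computes, and replies. It
may evaluate $\nabla_\nu f_i$ at most $J\ge1$ times and draw at most $K_i\ge2$
stochastic gradients with respect to $\theta$, at adaptively chosen points of
$\Rb^d\times\Vc_i$. Projections onto $\Vc_i$ are free. Inactive devices only keep
their memory. We let $J=\infty$ stand for two exact evaluations of
$\nu_i^*(\cdot)$ per visit.

The setting of \cite[Theorem 1]{wang} has $J=1$. A device there takes $Q_i^r$
steps with mini-batches of size $S$ in round $r$, so we may take
$K_i=S\min_rQ_i^r$. The localized models of \cite{wang} do not enter
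\eqref{eq:prob} and can be trained afterwards; we do not study them.

With the constants $\Delta,\mu,L,\sigma$ of Assumptions
\ref{as:1}--\ref{as:4} below, define
\begin{equation}\label{eq:not}
\kappa=\frac L\mu,\quad s=\frac J{\sqrt\kappa},\quad w=N\max_i\omega_i,\quad
\sg^2=N\sigma^2\sum_i\frac{\omega_i^2}{K_i},\quad
\Lambda=1+\ln_+\frac{N}{\kappa w+\sg^2/\ep^2},
\end{equation}
where $\ln_+=\max\{\ln,0\}$. For uniform weights and $K_i=K$ we have $w=1$ and
$\sg^2=\sigma^2/K$. Let $\Xi$ be an upper bound on
$\sum_i\omega_i\|\nabla\varphi_i(\theta^0)\|^2
+L^2\|\nu^0-\nu^*(\theta^0)\|_\omega^2$ at the initial point $(\theta^0,\nu^0)$.
It enters only through a logarithm. The letters $c,C$ denote positive absolute
constants, and $\lesssim$ hides such a constant.

\section{Proposed FedPoll Algorithm}\label{sec:alg}

\subsection{Algorithm design}

FedPoll takes model steps of size $1/(2L)$ in epochs of $P=2^H$ steps. One model
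step may last several rounds. The algorithm combines three strategies.

\begin{itemize}
\item {\bf Pseudo-label solves spread over visits.} For an $L$-smooth convex
function on a closed convex set, the accelerated projected gradient method with
feasible iterates has error at most $2L\|\nu-\nu^*\|^2/n^2$ after $n$ gradients,
where $\nu$ is the starting point \cite[Section 3.3]{lan}. With
$n=\lceil4\sqrt\kappa\rceil$ the error is at most $\frac\mu8\|\nu-\nu^*\|^2$, so
the distance to $\nu^*$ is halved. Let $A_i(\theta,\nu_i)$ be the result of $H+4$
consecutive such runs on $f_i(\theta,\cdot)$, started at $\nu_i$. With
$\rho=1/(16P)$, this deterministic map satisfies
\begin{align}
\tfrac\mu2\|A_i(\theta,\nu_i)-\nu_i^*(\theta)\|^2
&\le f_i(\theta,A_i(\theta,\nu_i))-\varphi_i(\theta)\notag\\
&\le\rho^2\tfrac\mu2\|\nu_i-\nu_i^*(\theta)\|^2
\le\rho^2\big(f_i(\theta,\nu_i)-\varphi_i(\theta)\big).\label{eq:solver}
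\end{align}
For $J=\infty$ we set $A_i(\theta,\nu_i)=\nu_i^*(\theta)$. A device needs some
number $k$ of visits to evaluate $A_i$ twice.

\item {\bf Polls.} In a poll with parameters $(\ell,p)$, the server posts a fixed
task that takes $\ell$ visits, and waits for
\begin{equation}\label{eq:len}
\mathrm{len}(\ell,p)=\ell\,\big\lceil16(N/m)\,p^{1/\ell}\big\rceil
\end{equation}
rounds. The set $\Sc$ of devices visited at least $\ell$ times completes the task,
and the others discard their work. The probability $\pi=\Pr(i\in\Sc)$ is a known
binomial tail. Weighting the replies by $1/\pi$ gives an unbiased
Horvitz--Thompson estimate \cite{ht}. For small $p$, a poll can be much shorter
than $N/m$ rounds. This is the birthday paradox for multiple collisions
\cite{suzuki}.

\item {\bf Dyadic variance reduction.} Each epoch begins with an estimate based on
stored control variables, as in SAGA \cite{saga} and SCAFFOLD \cite{scaffold}.
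Later estimates add gradient differences along a binary tree, following nested
and tree-based variance reduction \cite{snvrg,asi,arora}. Most model steps
therefore need only a very small poll.
\end{itemize}

\subsection{Algorithm implementation and explanation}

Device $i$ stores a warm start $\bar\nu_i$ and a control variable $\cb_i$. The
server maintains $\cb=\sum_i\omega_i\cb_i$. There is one tuning parameter $q$, with
$1\le q\le\max\{1,\sqrt{N/(\kappa w)}\}$. Let $P$ be the largest power of two not
exceeding $\max\{1,\min\{q/8,L\Delta/\ep^2\}\}$, and set
\begin{align*}
T&=P\lceil4L\Delta/(P\ep^2)\rceil,&
k&=\max\{1,\lceil40(1+\ln q)/s\rceil\},\\
B_j&=60\cdot2^{j/2}\big(\kappa w2^j\sqrt P+\sg^2/\ep^2\big)\quad(0\le j<H),&
B_*&=\max\{N/2,\,24\sg^2/\ep^2\},\\
h_0&=\lceil\ln(200\kappa P^2T+\Xi/\ep^2)\rceil,&
h_1&=\lceil\ln(192\max\{1,\kappa w/N\})\rceil,
\end{align*}
and $n_*=\lceil2B_*/N\rceil$. Two evaluations of $A_i$ fit into $k$ visits, because
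$2(H+4)\lceil4\sqrt\kappa\rceil\le40(1+\ln q)\sqrt\kappa\le kJ$. Algorithm
\ref{alg} uses two routines.

\emph{Gradient poll of size $B$.} Let $p=\min\{B/N,1/2\}$ and
$n=\lceil B/(Np)\rceil$. The server posts one or two models and runs a poll with
parameters $(k+n-1,p)$. In its first $k$ visits, a device computes
$A_i(\theta,\bar\nu_i)$ for each posted $\theta$. In each of the visits
$k,\dots,k+n-1$, it draws $\lfloor K_i/2\rfloor$ stochastic gradients at each pair
$(\theta,A_i(\theta,\bar\nu_i))$. Their average is denoted by $\hat g_i(\theta)$.
The stored variables do not change.

\emph{Refresh$(\theta,h)$.} The server runs a poll with parameters $(kh+n_*,1)$.
Each device in $\Sc$ replaces $\bar\nu_i$ by the result of applying
$A_i(\theta,\cdot)$ to it $h$ times. It then replaces $\cb_i$ by the average of
$n_*\lfloor K_i/2\rfloor$ stochastic gradients at $(\theta,\bar\nu_i)$, and reports
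the change.

\begin{algorithm}[t]
\caption{FedPoll}\label{alg}
\begin{algorithmic}
\STATE Set $\bar\nu_i=\nu_i^0$ and $\cb_i=\cb=0$. Draw $\hat t$ uniformly from
$\{0,\dots,T-1\}$.
\FOR{$t=0,\dots,T-1$}
\STATE If $P$ divides $t$, run Refresh$(\theta^t,h)$, with $h=h_0+h_1$ for $t=0$
and $h=h_1$ otherwise.
\IF{$t=\hat t$}
\STATE Run a poll with parameters $(k+h_0,1)$ and stop. The output is
$\theta^{\rm out}=\theta^t$, with $\nu_i^{\rm out}=A_i(\theta^t,\bar\nu_i)$ for
$i\in\Sc$ and $\nu_i^{\rm out}=\bar\nu_i$ otherwise.
\ELSIF{$P$ divides $t$}
\STATE Run a gradient poll of size $B_*$ and set
$g^t=\cb+\pi^{-1}\sum_{i\in\Sc}\omega_i(\hat g_i(\theta^t)-\cb_i)$.
\ELSE
\STATE Let $2^j$ be the largest power of two dividing $t$, and let $t'=t-2^j$.
\STATE Run a gradient poll of size $B_j$ and set
$g^t=g^{t'}+\pi^{-1}\sum_{i\in\Sc}\omega_i(\hat g_i(\theta^t)-\hat g_i(\theta^{t'}))$.
\ENDIF
\STATE Set $\theta^{t+1}=\theta^t-g^t/(2L)$.
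\ENDFOR
\end{algorithmic}
\end{algorithm}

A visit exchanges at most three model-sized vectors, and no pseudo label is
transmitted. To see where the saving comes from, take $J=1$, constant $\kappa$,
uniform weights and no noise. A refresh costs about $kN$ visits and is shared by
about $q$ model steps. During these steps the pseudo-label error grows by a factor
of about $q$, which $k\approx\log q$ visits repair. The first devices to receive
$k$ visits appear after about $kN^{1-1/k}$ visits in total. A model step thus costs
about $kN(1/q+N^{-1/k})$ visits, and the two terms balance at
$\log q\approx\sqrt{\log N}$.

\section{Convergence analysis}\label{sec:conv}

We use only the parts of Assumptions 1--4 of \cite{wang} that concern the
functions $f_i$.

\begin{assumption}[Lower bounded]\label{as:1}
$f(\theta^0,\nu^0)-\inf f\le\Delta<\infty$.
\end{assumption}
\begin{assumption}[Convexity]\label{as:2}
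Each $f_i(\theta,\cdot)$ is $\mu$-strongly convex on $\Vc_i$, where $0<\mu\le L$.
\end{assumption}
\begin{assumption}[Smoothness]\label{as:3}
Each $\nabla f_i$ is $L$-Lipschitz on $\Rb^d\times\Vc_i$.
\end{assumption}
\begin{assumption}[Bounded variance]\label{as:4}
Each stochastic gradient uses fresh randomness, is unbiased for
$\nabla_\theta f_i$, and has variance at most $\sigma^2$.
\end{assumption}

Under these assumptions $\nu_i^*$ is $\kappa$-Lipschitz, and Danskin's theorem
gives $\nabla\varphi_i(\theta)=\nabla_\theta f_i(\theta,\nu_i^*(\theta))$. Our
optimality gap is
\begin{equation}\label{eq:gap}
\Gc(\theta,\nu)\triangleq\|\nabla_\theta f(\theta,\nu)\|^2+L\,\Ec(\theta,\nu).
\end{equation}
The gap of \cite{wang} has $\frac{31L}{64}\|\nu^+-\nu\|_\omega^2$ in place of
$L\Ec$, where $\nu^+$ results from one gradient step on the active devices (we
project this step onto $\Vc_i$). A step of size at most $1/L$ decreases $f_i$ by at
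least $\frac L2\|\nu_i^+-\nu_i\|^2$. Their gap is therefore at most
$\max\{1,1/L\}\,\Gc$, even if every device takes a step. The factor $1/L$ reflects
only their normalization.

A small $\Gc$ also certifies near-stationarity of $\varphi$, by a version of the
Br{\o}ndsted--Rockafellar argument \cite{br}.

\begin{Lemma}\label{lem:near}
For every feasible $(\theta,\nu)$ there is a $\theta'$ with
$\|\theta'-\theta\|\le\sqrt{2\Gc(\theta,\nu)}/L$ and
$\|\nabla\varphi(\theta')\|\le3\sqrt{\Gc(\theta,\nu)}$.
\end{Lemma}
\begin{IEEEproof}
Let $g=\nabla_\theta f(\theta,\nu)$ and $\Ec=\Ec(\theta,\nu)$. Since
$\varphi\le f(\cdot,\nu)$, smoothness gives
$\varphi(\theta+z)-\langle g,z\rangle-L\|z\|^2\le\varphi(\theta)+\Ec-\frac L2\|z\|^2$.
So the left side has a maximizer $z$, and comparison with $z=0$ gives
$\frac L2\|z\|^2\le\Ec$. At the maximizer, $\nabla\varphi(\theta+z)=g+2Lz$. Its
norm is at most $\|g\|+\sqrt{8L\Ec}\le3\sqrt{\Gc}$.
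\end{IEEEproof}

Both main theorems are expressed through the participation factor
\begin{equation}\label{eq:Psi}
\Psi_\gamma\triangleq1+\frac{\sqrt{N\min\{\kappa w,N\}}}{m}
+\frac{N}{ms}\exp\!\big(-\gamma\sqrt{s\Lambda}\big),
\end{equation}
whose last term is zero for $J=\infty$.

\begin{Theorem}\label{thm:up}
Let Assumptions \ref{as:1}--\ref{as:4} hold, let $0<\ep^2\le L\Delta$, and let
$\chi=\ln(e+\kappa w/N)$. For every $J\in\{1,2,\dots,\infty\}$ there is an explicit
$q$ such that FedPoll attains $\E[\Gc(\theta^{\rm out},\nu^{\rm out})]\le5\ep^2$
within $R$ rounds, where
\begin{equation}\label{eq:up}
R\lesssim\chi\Big(\Psi_{1/30}+\sqrt{\Lambda/s}\Big)\frac{L\Delta}{\ep^2}
+\frac{L\Delta\sg^2}{m\ep^4}+R_0,\qquad
R_0=\frac Nm\Big(1+\frac\Lambda s\Big)\ln\frac{2\kappa N(L\Delta+\Xi)}{\ep^2}.
\end{equation}
With $q=1$, the same holds with $\frac Nm(1+\frac1s)$ in place of
$\Psi_{1/30}+\sqrt{\Lambda/s}$.
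\end{Theorem}
\begin{IEEEproof}
We analyze the virtual pseudo labels that every device would obtain if it completed
every poll. The vector $g^t$ estimates the model gradient at these labels with
zero-mean errors. Strong convexity shows that the movement of the optimal pseudo
labels is paid for by extra descent of $\varphi$. This extra descent absorbs both
the sampling variance and the solver error. The full proof is in Appendix
\ref{app:up}.
\end{IEEEproof}

The start-up cost $R_0$ is only logarithmic in $1/\ep$, and $\chi\le2$ when
$\kappa w\le N$. The next theorem shows that every term of $\Psi$ is necessary.

\begin{Theorem}\label{thm:low}
There are absolute constants $\kappa_0,c,C>0$ with the following property. Let
$N\ge2$, $1\le m\le N$, $\omega_i=1/N$, $K_i=K$, $\kappa\ge\kappa_0$,
$J\in\{1,2,\dots,\infty\}$, $\sigma\ge0$ and $L\Delta/\ep^2\ge N^C$. Suppose that a
randomized algorithm in the model of Section \ref{sec:prob} attains
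$\E[\Gc]\le5\ep^2$ within $R$ rounds on every instance, of every dimension, that
satisfies Assumptions \ref{as:1}--\ref{as:4}. Then
\begin{equation}\label{eq:low}
R\ge c\bigg(\Psi_C\,\frac{L\Delta}{\ep^2}+\frac{L\Delta\sigma^2}{mK\ep^4}\bigg).
\end{equation}
\end{Theorem}
\begin{IEEEproof}
We join consecutive levels of a nonconvex chain by private chains of pseudo labels.
A device needs more than $k$ visits to cross its private chain, and no other device
can cross it on its behalf. Each level therefore waits for $(k+1)$-fold collisions.
Strong convexity weakens the signal along a private chain by a factor
$e^{-O(ks)}$, and optimizing $k$ gives the last term of \eqref{eq:Psi}. The full
proof is in Appendix \ref{app:low}.
\end{IEEEproof}

Suppose that $w=1$, $\kappa\le N$ and $m\le\sqrt{\kappa N}$. Then
$N/m\ge e^{(\Lambda-1)/2}$. The term $\sqrt{\Lambda/s}$ in \eqref{eq:up} is at most
$1$ if $s\ge\Lambda$. Otherwise it equals $\sqrt{s\Lambda}/s$ with
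$\sqrt{s\Lambda}<\Lambda$, and the last term of $\Psi_{1/30}$ absorbs it. Apart from
$R_0$, the two bounds then differ only in their absolute constants. In the following
corollaries, which follow by substitution, the \emph{optimal factor} is the
resulting number of rounds divided by $L\Delta/\ep^2$, in the setting of Theorem
\ref{thm:low} and with $R_0$ set aside.

\begin{Corollary}[One step per visit]\label{cor:one}
Let $J=1$, fix $\kappa\ge\kappa_0$, and let $m$ and $\sigma^2/(K\ep^2)$ be at most
$\sqrt N$. As $N\to\infty$, the optimal factor is
$\frac Nm\exp(-\Theta(\sqrt{\log N}))$.
\end{Corollary}

\begin{Corollary}[Value of further steps]\label{cor:J}
Let $\sigma=0$, $\kappa_0\le\kappa\le N$ and $m\le\sqrt{\kappa N}$, so that
$\Lambda=1+\ln(N/\kappa)$. The optimal factor is $\Theta(N\sqrt\kappa/(mJ))$ for
$J\le\sqrt\kappa/\Lambda$, and it is $\Theta(\sqrt{\kappa N}/m)$ for
$J\ge225\sqrt\kappa\,\Lambda$. If $N/\kappa\to\infty$ and
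$J=o(\sqrt\kappa\,\Lambda)$, it is at least $\frac Nm(N/\kappa)^{-o(1)}$.
\end{Corollary}

\begin{Rmk}[Interaction with noise]
For small $J$, the costs of noise and of partial participation do not simply add.
Noise reduces $\Lambda$ and so enlarges the last term of \eqref{eq:Psi}, because more
devices must complete each poll. Theorem \ref{thm:low} shows that this effect is
unavoidable.
\end{Rmk}

\begin{Rmk}[Scope]
Theorem \ref{thm:low} concerns the gap $\Gc$. It does not apply to the discounted
gaps of \cite{wang,chen}, whose $\ep^{-2}$ terms can be smaller. In particular,
\eqref{eq:old} contains no $\kappa$, while some dependence on $\kappa$ is necessary
for $\Gc$. The hard instances are high-dimensional, their sets $\Vc_i$ are products
of balls, and they are not built from a cross-entropy loss. The lower bound also uses
that the server cannot choose the active devices.
\end{Rmk}

\section{Conclusion}\label{sec:concl}

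We have improved the convergence guarantee of \cite{wang} and determined how the
round complexity depends on the local pseudo-label budget. With one step per visit,
chance repetitions in the sampling save a factor $\exp(\Theta(\sqrt{\log N}))$ over
full passes, and no algorithm saves more. We leave open the exact constant in this
exponent, and whether the factor $\chi$ and the term $\sqrt{\Lambda/s}$ are needed for
very large $\kappa$ or $m$.

\appendices

\section{Proof of Theorem \ref{thm:up}}\label{app:up}

The index $\hat t$ is independent of everything else, so we analyze the run that
performs all $T$ steps. Let $\bar\nu^t$ denote the warm starts at step $t$, after the
refresh if there is one. They are constant within an epoch. For every device, whether
or not it completes a poll, define
\[
\hat\nu_i^t=A_i(\theta^t,\bar\nu_i^t),\qquad
v_i^t=\nabla_\theta f_i(\theta^t,\hat\nu_i^t),\qquad v^t=\sum_i\omega_iv_i^t .
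\]
Define also
\[
V_t=L^2\|\theta^{t+1}-\theta^t\|^2+L^2\|\nu^*(\theta^{t+1})-\nu^*(\theta^t)\|_\omega^2,
\qquad Z_t=L^2\|\bar\nu^t-\nu^*(\theta^t)\|_\omega^2,
\]
and let $V=\sum_{t<T}\E V_t$ and $Z=\sum_{t<T}\E Z_t$. These are finite by induction
on $t$, since all maps involved grow at most linearly. By \eqref{eq:solver} and
smoothness,
\begin{equation}\label{eq:bias}
L\,\Ec(\theta^t,\hat\nu^t)\le\frac{\rho^2Z_t}{2\kappa},\qquad
\sum_i\omega_i\|v_i^t-\nabla\varphi_i(\theta^t)\|^2\le\rho^2Z_t .
\end{equation}
For $t'<t$, smoothness and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:path}
\max\Big\{\sum_i\omega_i\|\nabla\varphi_i(\theta^t)-\nabla\varphi_i(\theta^{t'})\|^2,\
L^2\|\nu^*(\theta^t)-\nu^*(\theta^{t'})\|_\omega^2\Big\}
\le(t-t')\sum_{r=t'}^{t-1}V_r .
\end{equation}
Let $\bar\cb_i$ be the exact gradient at the point where $\cb_i$ was last sampled,
with $\bar\cb_i=0$ initially. The \emph{staleness} of the stored variables at $\theta$
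is
\[
\sum_i\omega_i\big(\|\bar\cb_i-\nabla\varphi_i(\theta)\|^2
+L^2\|\bar\nu_i-\nu_i^*(\theta)\|^2\big).
\]
Let $M_l$ be the staleness at $\theta^{lP}$ just after the refresh that opens epoch
$l$. Put $a=e^{-h_1}$. Either $P=1$ or $\kappa wP^2\le N/64$, so
\begin{equation}\label{eq:a}
a\le\min\{1/4,\ N/(192\kappa wP^2)\}.
\end{equation}
We use four lemmas, which are proved in Appendix \ref{app:lem}.

\begin{Lemma}\label{lem:poll}
In a poll with parameters $(\ell,p)$, we have $\pi\ge p$ if $p\le1/2$, and
$\pi\ge1-e^{-\ell}$ if $p=1$. For vectors $y_i$ fixed before the poll,
$\E\|\pi^{-1}\sum_{i\in\Sc}y_i-\sum_iy_i\|^2\le\pi^{-1}\sum_i\|y_i\|^2$.
\end{Lemma}

\begin{Lemma}\label{lem:desc}
For every $t<T$,
$\ \|v^t\|^2+V_t/\kappa\le4L(\varphi(\theta^t)-\varphi(\theta^{t+1}))
+\|g^t-v^t\|^2+4\rho^2Z_t/\kappa$.
\end{Lemma}

\begin{Lemma}\label{lem:stale}
We have $\sum_l\E M_l\le a(2\ep^2+8PV)$ and $Z\le P\ep^2+6P^2V$. Moreover,
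$L\,\E[\Ec(\theta^t,\bar\nu^t)]\le L\Delta+2V+Z$ for every $t<T$.
\end{Lemma}

\begin{Lemma}\label{lem:err}
$\sum_{t<T}\E\|g^t-v^t\|^2\le(3V+\rho^2Z)/(8\kappa)+\frac34T\ep^2$.
\end{Lemma}

\underline{Accuracy.} Lemma \ref{lem:stale} gives $\rho^2Z\le(\ep^2+6V)/256$, hence
$\frac{33}8\rho^2Z\le\frac14\ep^2+\frac18V$. Sum Lemma \ref{lem:desc} over $t$ and
insert Lemma \ref{lem:err}. This yields
\[
\sum_{t<T}\E\|v^t\|^2+\frac V{2\kappa}\le4L\Delta+T\ep^2\le2T\ep^2 .
\]
Thus $\E\|v^{\hat t}\|^2\le2\ep^2$, $V\le4\kappa T\ep^2$ and
$Z\le25\kappa P^2T\ep^2$.

Given the past, each device misses the final poll with probability at most
$e^{-h_0}$. It then outputs $\bar\nu_i^{\hat t}$ in place of $\hat\nu_i^{\hat t}$, and
$\|\bar\nu_i^t-\hat\nu_i^t\|^2\le2\|\bar\nu_i^t-\nu_i^*(\theta^t)\|^2$ by
\eqref{eq:solver}. Therefore
$\E\|\nabla_\theta f(\theta^{\rm out},\nu^{\rm out})-v^{\hat t}\|^2\le2e^{-h_0}Z/T$.
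Together with \eqref{eq:bias} and Lemma \ref{lem:stale}, this gives
\begin{align*}
\E[\Gc(\theta^{\rm out},\nu^{\rm out})]
&\le4\ep^2+4e^{-h_0}\frac ZT+\frac{\rho^2Z}{2\kappa T}+e^{-h_0}(L\Delta+2V+Z)\\
&\le4\ep^2+\frac{\ep^2}{20}+134\,e^{-h_0}\kappa P^2T\ep^2\le5\ep^2 .
\end{align*}

\underline{Number of rounds.} Consider separately $B\le N/2$ and $B>N/2$ in
\eqref{eq:len}. In both cases a gradient poll of size $B$ lasts
\[
\lesssim k+\frac{kN}m\min\{1,B/N\}^{1/k}+\frac Bm
\]
rounds. The size $B_j$ is used $2^{-j-1}T$ times. Put $\hat B=\kappa wq+\sg^2/\ep^2$.
Then $\sum_j2^{-j}B_j\lesssim\hat B$ and $B_j\le60\cdot2^{3j/2}\hat B$. The first bound
for $k=1$, and the second for $k\ge2$, give
\[
\sum_j2^{-j}\min\{1,B_j/N\}^{1/k}\lesssim\min\{1,\hat B/N\}^{1/k}.
\]
These polls occur only if $H\ge1$. In that case $\kappa wq\le N$, so
$\hat B\le N\min\{1,\hat B/N\}^{1/k}+\sg^2/\ep^2$.

In each epoch, the refresh and the poll of size $B_*$ take
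$\lesssim\chi kN/m+\sg^2/(m\ep^2)$ rounds. The first refresh and the final poll add
$\lesssim h_0kN/m$ rounds. Finally, $T\le5L\Delta/\ep^2$ and
$T/P\lesssim1+L\Delta/(q\ep^2)$. Altogether,
\begin{equation}\label{eq:cost}
R\lesssim\frac{L\Delta}{\ep^2}\bigg[k+\frac{kN}m\Big(\frac\chi q
+\min\Big\{1,\frac{\hat B}N\Big\}^{1/k}\Big)+\frac{\sg^2}{m\ep^2}\bigg]
+\frac{kN}m(h_0+\chi).
\end{equation}

\underline{Choice of $q$.} Let $B=\kappa w+\sg^2/\ep^2$ and $U=\sqrt{s\Lambda}$. Every
choice below has $1+\ln q\le\Lambda$. Hence $k\lesssim1+\Lambda/s$, and the last term
of \eqref{eq:cost} is $\lesssim R_0$. The choice $q=1$ has $k\lesssim1+1/s$, which
proves the last sentence of the theorem.

\emph{Case I: $s\ge40\Lambda$.} Take $q=\max\{1,\min\{\sqrt{N/(\kappa w)},N/B\}\}$, so
that $k=1$. If $\kappa w\le N$, then $\chi\le2$, and both $N/q$ and $\hat B$ are at
most $2\sqrt{\kappa wN}+\sg^2/\ep^2$. If $\kappa w>N$, the middle term in the bracket
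is $\lesssim\chi N/m$. Either way \eqref{eq:up} follows.

In the remaining cases $s<40\Lambda$, which implies $s\le7U$ and $U\le7\Lambda$.

\emph{Case II: $s<40\Lambda$ and $U\le28$.} Take $q=1$. Then $k\lesssim1/s$ and
$e^{-U/30}\ge1/e$, so \eqref{eq:up} follows.

\emph{Case III: $s<40\Lambda$ and $U>28$.} Now $\Lambda>4$. Hence $B<N$, $\chi\le2$
and $\ln(N/B)\ge3\Lambda/4$. Take $q=e^{U/28}\le e^{\Lambda/4}\le\sqrt{N/B}$. Then
$k\le10U/s$ and $\hat B/N\le qB/N\le e^{-\Lambda/2}$, so
$(\hat B/N)^{1/k}\le e^{-U/20}$. The first two terms in the bracket are therefore
\[
\lesssim\frac Us+\frac N{ms}\,Ue^{-U/28}\lesssim\sqrt{\Lambda/s}+\frac N{ms}e^{-U/30}.
\]
This proves \eqref{eq:up}. \hfill$\blacksquare$

\section{Proofs of Lemmas \ref{lem:poll}--\ref{lem:err}}\label{app:lem}

\subsection{Proof of Lemma \ref{lem:poll}}

Let $x=p^{1/\ell}$, and let $X_i$ count the visits to $i$ during the poll. Suppose that
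$x\le1/2$, and cut the poll into $\ell$ equal windows. Each window contains a visit to
$i$ with probability at least $1-e^{-16x}\ge x$, independently of the others. So
$\pi\ge x^\ell=p$. If $x>1/2$, then $X_i$ is binomial with mean at least $8\ell$, and
the Chernoff bound gives $\pi\ge1-e^{-\ell}\ge1/2$.

The variance bound is trivial for $m=N$, so let $m<N$. Condition on the rounds in
which $i$ is active. Another device $i'$ is then active independently across rounds,
with probability $\frac{m-1}{N-1}$ in those rounds and $\frac m{N-1}$ in the others.
Hence $\Pr(X_{i'}\ge\ell\mid X_i)$ is nonincreasing in $X_i$. The indicators of
$i\in\Sc$ and $i'\in\Sc$ thus have a covariance $\gamma\in[-\pi^2,0]$, which is the
same for all pairs. It follows that
\[
\E\Big\|\sum_{i\in\Sc}y_i-\pi\sum_iy_i\Big\|^2
=(\pi-\pi^2-\gamma)\sum_i\|y_i\|^2+\gamma\Big\|\sum_iy_i\Big\|^2
\le\pi\sum_i\|y_i\|^2 .
\]
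Dividing by $\pi^2$ finishes the proof. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:desc}}

Write $\Ec_t=\Ec(\theta^t,\hat\nu^t)$. Smoothness and the identity
$2\langle v,g\rangle=\|v\|^2+\|g\|^2-\|g-v\|^2$ give
\[
f(\theta^{t+1},\hat\nu^t)\le\varphi(\theta^t)+\Ec_t-\frac{\|v^t\|^2}{4L}
+\frac{\|g^t-v^t\|^2}{4L}-\frac L2\|\theta^{t+1}-\theta^t\|^2 .
\]
Strong convexity, used first at $\theta^{t+1}$ and then at $\theta^t$, gives
\[
f(\theta^{t+1},\hat\nu^t)-\varphi(\theta^{t+1})
\ge\frac\mu2\|\hat\nu^t-\nu^*(\theta^{t+1})\|_\omega^2
\ge\frac\mu4\|\nu^*(\theta^{t+1})-\nu^*(\theta^t)\|_\omega^2-\Ec_t .
\]
Combine the two inequalities, multiply by $4L$, and apply \eqref{eq:bias}.
\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:stale}}

A device misses Refresh$(\theta,h)$ with probability at most $e^{-h-1}$. Otherwise, by
\eqref{eq:solver}, its term in the staleness at $\theta$ is multiplied by at most
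$2\rho^{2h}$. So the refresh multiplies the expected staleness by at most
$e^{-h-1}+2\rho^{2h}\le e^{-h}$. In particular, $\E M_0\le ae^{-h_0}\Xi\le a\ep^2$.

Let $W_l$ be the sum of $V_t$ over epoch $l$. By \eqref{eq:path},
$\E M_l\le a\,\E[2M_{l-1}+4PW_{l-1}]$ for $l\ge1$. Summing over $l$ and using
$2a\le1/2$ gives the first claim. For $t$ in epoch $l$, \eqref{eq:path} gives
$Z_t\le2M_l+2PW_l$. Hence $Z\le2P\sum_l\E M_l+2P^2V\le P\ep^2+6P^2V$.

For the last claim, consider the function
$\theta\mapsto f(\theta,\bar\nu^t)-f(\theta,\nu^*(\theta^{t+1}))$. It equals
$\Ec(\theta^{t+1},\bar\nu^t)$ at $\theta^{t+1}$ and is at most
$\Ec(\theta^t,\bar\nu^t)$ at $\theta^t$. Its gradient has norm at most
$L\|\bar\nu^t-\nu^*(\theta^{t+1})\|_\omega\le\sqrt{Z_t}+\sqrt{V_t}$. So step $t$
increases $L\Ec(\cdot,\bar\nu^t)$ by at most
$\sqrt{V_t}(\sqrt{Z_t}+\sqrt{V_t})\le2V_t+Z_t$. A refresh never increases $\Ec$, by
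\eqref{eq:solver}, and $\Ec(\theta^0,\nu^0)\le\Delta$. Summing over the steps proves
the claim. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:err}}

Let $\zeta_t=g^t-v^t$ if $P$ divides $t$, and
$\zeta_t=(g^t-v^t)-(g^{t'}-v^{t'})$ otherwise. The steps $t'$ and $t$ lie in the same
epoch, and $A_i$ is deterministic. So $\zeta_t$ has mean zero given the history before
its poll, and the $\zeta_t$ are orthogonal in $L^2$. Each error $g^r-v^r$ is a sum of
such terms. If step $t$ uses the size $B_j$, then $\zeta_t$ occurs exactly for
$t\le r<t+2^j$. If $P$ divides $t$, it occurs for the $P$ steps of its epoch.

Let step $t$ use the size $B_j$, and put $b_j=\min\{B_j,N/2\}$. The stochastic
gradient errors are conditionally independent with mean zero, and
$\lfloor K_i/2\rfloor\ge K_i/3$. Lemma \ref{lem:poll}, \eqref{eq:bias} and
\eqref{eq:path} therefore give
\[
\E\|\zeta_t\|^2\le\frac w{b_j}\E\sum_i\omega_i\|v_i^t-v_i^{t'}\|^2+\frac{6\sg^2}{B_j}
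\le\frac{3w}{b_j}\E\Big[2^j\sum_{r=t'}^{t-1}V_r+\rho^2(Z_t+Z_{t'})\Big]
+\frac{6\sg^2}{B_j}.
\]
For fixed $j$ there are $2^{-j-1}T$ such steps, and their intervals $[t',t]$ are
disjoint. If $H\ge1$, then $\kappa wP^2\le N/64$, so
$b_j\ge60\kappa w2^{3j/2}\sqrt P$ for all $j<H$. This gives
$w\sum_j4^j/b_j\le1/(24\kappa)$. The total contribution of these steps is at most
\begin{equation}\label{eq:lev}
\sum_{j<H}\Big(\frac{3w4^j}{b_j}(V+\rho^2Z)+\frac{3T\sg^2}{B_j}\Big)
\le\frac{V+\rho^2Z}{8\kappa}+\frac7{40}T\ep^2 .
\end{equation}

Now let $t=lP$. Split $v_i^t-\cb_i$ into $v_i^t-\nabla\varphi_i(\theta^t)$,
$\nabla\varphi_i(\theta^t)-\bar\cb_i$ and $\bar\cb_i-\cb_i$. The time at which $\cb_i$
was last sampled depends only on the active sets, so
$\E\|\cb_i-\bar\cb_i\|^2\le3\sigma^2/(n_*K_i)$. Since $\pi\ge1/2$,
\[
\E\|\zeta_t\|^2\le2\sum_i\omega_i^2\,\E\|v_i^t-\cb_i\|^2+\frac{3\sg^2}{B_*}
\le\frac{6w}N\E M_l+\frac{12\sg^2}{B_*}.
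\]
By Lemma \ref{lem:stale} and \eqref{eq:a}, these steps contribute at most
\[
\frac{6wPa}N(2\ep^2+8PV)+\frac{T\ep^2}2
\le\frac V{4\kappa}+\frac{\ep^2}{16}+\frac{T\ep^2}2 .
\]
Adding \eqref{eq:lev} proves the lemma. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:low}}\label{app:low}

It suffices to prove each term of \eqref{eq:low} separately. For the last term we use
the following result of Arjevani et al.\ \cite{arjevani}. If $\ep^2\le cL\Delta$, then
any randomized algorithm that attains $\E\|\nabla F\|\le\ep$ for all $L$-smooth $F$ with
initial gap at most $\Delta$, and all unbiased oracles with variance at most
$\sigma^2$, needs $cL\Delta\sigma^2/\ep^4$ stochastic gradients. Take
$f_i=F(\theta)+\frac\mu2\|\nu_i\|^2$. Then $\Gc\ge\|\nabla F\|^2$, and $R$ rounds supply
at most $mKR$ stochastic gradients. This gives the last term.

The three terms of $\Psi_C$ come from one construction, whose notation is local to
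Appendices \ref{app:low} and \ref{app:lowlem}. Several ingredients are standard: hidden
random directions and a bounded radial map \cite{ws,carmon}, gates on blocks of
coordinates as in \cite{peng}, and an oracle that reveals a coordinate with small
probability \cite{arjevani}. Placing Nesterov's quadratic chain \cite{nesterov} between
the links of a nonconvex chain is an idea from minimax lower bounds \cite{zhang,li}.

\underline{Step 1: the core instance.} Fix integers $1\le b\le N$, $T\ge2$ and
$\ell'\ge1$. Let $\tau=\kappa_0/\kappa\le1$, $n=\lceil\tau^{-1/2}\rceil$ and
$\ell=\ell'+n$. Define the $\ell\times\ell$ symmetric matrix $\Mb$ by
$z^\top\Mb z=\tau\|z\|^2+\sum_{l<\ell}(z_l-z_{l+1})^2$. Let
$o=n^{-1/2}\sum_{l>\ell'}e_l$, and set
\[
y=\Mb^{-1}e_1,\quad a=\sqrt{\min\{b,1/\tau\}},\quad\alpha=y_1^{-1/2},\quad
\beta=a\sqrt\tau,\quad G=\alpha\beta\,o^\top y,\quad\lambda=G/\sqrt b .
\]
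Fix a smooth nondecreasing function $\psi$ that is $0$ on $(-\infty,1/4]$ and $1$ on
$[1/2,\infty)$. For $x=(x_{j,g})\in\Rb^{T\times b}$, define the gates
\[
\Gamma_0=1,\qquad
\Gamma_j(x)=\psi\Big(\frac2b\sum_{g=1}^b\psi(\sqrt b\,x_{j,g})-1\Big).
\]
Their gradients and Hessians are bounded by an absolute constant. We have $\Gamma_j=0$
if at least half of the $x_{j,g}$ are at most $1/(4\sqrt b)$. This holds in particular
if $\|x_j\|\le1/6$.

Let $Y(t)=2\int_0^{\max\{-t,0\}}\min\{1,r\}\,dr$. For $g\le b$ and
$z\in\Rb^{T\times\ell}$ in the box $|z_{j,l}|\le\alpha y_l$, put
\begin{align}
F_g(x,z)={}&\frac\lambda2\|x\|^2+\sum_{j,g'}Y(x_{j,g'})\notag\\
&+\sum_{j=1}^T\Big[\frac12z_j^\top\Mb z_j-\alpha\Gamma_{j-1}(x)z_{j,1}
+\frac12\Gamma_{j-1}(x)^2-\beta x_{j,g}\,o^\top z_j\Big].\label{eq:core}
\end{align}
We call $j$ the \emph{level} of the variables $x_{j,g}$ and $z_{j,l}$, and we call the
last term in the bracket the \emph{coupling} of level $j$. Let
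$\Phi(x)=\frac1b\sum_g\min_zF_g(x,z)$.

\begin{Lemma}\label{lem:core}
We have $y>0$, $\alpha\le\sqrt3$ and $\frac a5e^{-\ell'\sqrt\tau}\le G\le a$. In
particular $\lambda\le1$. Moreover, $\Phi\ge-T\lambda/2$, and
$\|\nabla\Phi(x)\|\ge c_0\lambda$ whenever $\Gamma_T(x)=0$, for an absolute constant
$c_0\in(0,1]$.
\end{Lemma}

On the box, $\alpha|z_{j,1}|\le1$. Also $\beta\le1$. After expanding
$z_j^\top\Mb z_j$, each term of \eqref{eq:core} has an $O(1)$-Lipschitz gradient, and
each variable occurs in $O(1)$ terms. So $F_g$ is $O(1)$-smooth.

\underline{Step 2: flattening near zero.} For small $\delta>0$, let
$\Upsilon(t)=\psi(\frac12+\delta\ln(t/\delta))$, with $\Upsilon(0)=0$. This function
vanishes near $0$, equals $1$ for $t\ge\delta$, and satisfies
$|t\Upsilon'|+|t^2\Upsilon''|=O(\delta)$. Each of the terms $Y(x_{j,g'})$,
$\frac12(z_{j,l}-z_{j,l+1})^2$ and $-\beta x_{j,g}o^\top z_j$ is a function $Q(r)$ of
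$r=x_{j,g'}$, $r=(z_{j,l},z_{j,l+1})$ or $r=(x_{j,g},o^\top z_j)$, respectively. Replace
it by $\Upsilon(\|r\|)Q(r)$.

We have $|Q|=O(\|r\|^2)$ and $\|\nabla Q\|=O(\|r\|)$. So the value and the gradient of
the term change uniformly by $O(\delta)$, and its Hessian becomes
$\Upsilon\nabla^2Q+O(\delta)$ almost everywhere. Write the modified cost as
$\frac\lambda2\|x\|^2+\frac\tau2\|z\|^2+h_g(x,z)$. It is still $O(1)$-smooth, and
$\nabla_xh_g$ is bounded. Every $Q$ is convex in $z$, so
$\nabla_z^2h_g\succeq-\frac\tau2I$ for small $\delta$.

By strong convexity, the minimizers over $z$ converge uniformly in $x$ as
$\delta\to0$. Hence the modified version $\tilde\Phi$ of $\Phi$ converges uniformly to
$\Phi$, together with its gradient. Fix $\delta$ so small that
\begin{equation}\label{eq:tilde}
\tilde\Phi\ge-T\lambda,\qquad
\|\nabla\tilde\Phi(x)\|\ge c_0\lambda/2\ \text{ whenever }\Gamma_T(x)=0,
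\end{equation}
and that the $x$-derivative of each coupling is at most $2G$ in absolute value. Call a
variable \emph{small} if its absolute value is at most $\delta'$. Choose
$0<\delta'\le1/(12\sqrt b)$ so that each flattened term vanishes near every point at
which all of its variables are small.

\underline{Step 3: embedding and scaling.} Form $b$ groups of $\lfloor N/b\rfloor$
devices. They contain at least half of all devices. Give each $x_{j,g}$ its own block of
$d_0$ coordinates of $\theta$. For each device $i$, give each $z_{j,l}$ its own block of
$d_0$ coordinates of $\nu_i$, constrained to the ball of radius $\alpha y_l$. Draw an
independent uniform unit vector, the \emph{direction}, in every block.

Let $\Pi$ be a $1$-Lipschitz radial map that is the identity on the ball of radius
$r_0$, has norm at most $2r_0$, and has an $O(1/r_0)$-Lipschitz Jacobian. Define
$x(\theta)$ and $z(\nu_i)$ as the inner products of $\Pi(\theta)$ and $\nu_i$ with the
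directions. A device in group $g$ gets the cost
\[
\frac\lambda2\|\theta\|^2+\frac\tau2\|\nu_i\|^2+h_g(x(\theta),z(\nu_i)),
\]
and a device in no group gets $\frac\tau2\|\nu_i\|^2$. Take
$r_0=(1+\max_g\sup\|\nabla_xh_g\|)/\lambda$. The costs are then $\frac\tau2$-strongly
convex in $\nu_i$, and they are $L_0$-smooth for an absolute constant $L_0\ge1$. We set
$\kappa_0=2L_0$.

After minimizing over the $\nu_i$, the average cost of the grouped devices is
$\frac\lambda2(\|\theta\|^2-\|x(\theta)\|^2)+\tilde\Phi(x(\theta))\ge-T\lambda$. Its
gradient has norm at least $\|\nabla\tilde\Phi(x(\theta))\|$ if $\|\theta\|<r_0$, and at
least $1$ otherwise.

Now let $D=C_1\ep/(L\lambda)$, where $C_1\ge96$ is a large absolute constant. Divide all
arguments by $D$, multiply all costs by $LD^2/L_0$, and start at $(0,0)$. Assumptions
\ref{as:2} and \ref{as:3} hold. Since $F_g(0,0)=1/2$, the initial gap is at most
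$LD^2(1+T\lambda)/L_0$. If $L\Delta/\ep^2\ge C/\lambda^2$, then Assumption \ref{as:1}
holds with
\begin{equation}\label{eq:T}
T=\Big\lfloor\frac{L_0\Delta}{2LD^2\lambda}\Big\rfloor
\ge\max\Big\{2,\ c\lambda\frac{L\Delta}{\ep^2}\Big\}.
\end{equation}
(The numbers $D$ and $T$ are fixed before $\delta$, $r_0$ and $d_0$.)

Suppose that all $x_{T,g}$ are small at $\theta$. Then $\|x_T\|\le1/6$ within distance
$D/12\ge8\ep/L$ of $\theta$. On that ball, \eqref{eq:tilde} gives
$\|\nabla\varphi\|\ge c_0C_1\ep/(4L_0)>15\ep$. By Lemma \ref{lem:near},
\begin{equation}\label{eq:bad}
\text{all }x_{T,g}\text{ small at }\theta\quad\Longrightarrow\quad
\Gc(\theta,\nu)>25\ep^2\ \text{ for every feasible }\nu .
\end{equation}

\underline{Step 4: the stochastic oracle.} Each model-gradient query has an independent
coin $\xi\sim\mathrm{Bernoulli}(p)$. Draw $K$ coins in advance for every visit. The
oracle finds the highest level whose coupling has a nonzero $x$-derivative, if there is
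one, and multiplies that derivative by $\xi/p$. The rest of the gradient is exact. This
oracle is unbiased, and its variance is at most
$(LD)^2\,4G^2(1/p-1)=4C_1^2b\ep^2(1/p-1)$. So Assumption \ref{as:4} holds for $p=1$, and
also for $p=p_b\triangleq\min\{1,4C_1^2b\ep^2/\sigma^2\}$, where $p_b=1$ if $\sigma=0$.

\underline{Step 5: stages.} We cut the rounds into consecutive stages, using only the
active sets and the coins. Given an integer $k\ge0$, call a visit a \emph{hit} if the
device has already had at least $k$ visits in the current stage and one of the $K$ coins
of the visit equals $1$. We use three instances.
\begin{itemize}
\item[(A)] $b=2$, $\ell'=1$ and $p=1$. Every stage is one round.
\item[(B)] $b=N$, $\ell'=1$, $p=1$ and $k=0$, for $m\le N/2$.
\item[(C)] $b=\min\{N,\lfloor1/\tau\rfloor\}$, $\ell'=kJ+1$, $p=p_b$ and $k\ge1$, for
$J<\infty$.
\end{itemize}
In (B) and (C), a stage is the longest run of rounds, from its start, that contains at
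most $b/2$ hits.

\begin{Lemma}\label{lem:hide}
Fix $R$, and let $d_0$ be large enough. For every algorithm, the following holds with
probability at least $3/4$: if round $R$ lies in one of the first $T-1$ stages, then all
$x_{T,g}$ are small at the output.
\end{Lemma}

Suppose that each stage lasts at least $n_0$ rounds with probability at least $3/4$. By
Markov's inequality for the number of shorter stages, the first $T-1$ stages last at
least $(T-1)n_0/2$ rounds with probability at least $1/2$. If $R\le(T-1)n_0/2$, then
Lemma \ref{lem:hide} and \eqref{eq:bad} give $\E[\Gc]\ge25\ep^2/4>5\ep^2$. The same then
holds for some fixed choice of the directions. By \eqref{eq:T}, we conclude that
\begin{equation}\label{eq:master}
R\ge c\,\lambda n_0\,L\Delta/\ep^2 .
\end{equation}

In (A), $\lambda\ge c$ and $n_0=1$. This gives the first term of $\Psi_C$. In (B),
$\lambda\ge c\sqrt{\min\{\kappa,N\}/N}$ and $n_0=\lfloor N/(2m)\rfloor\ge N/(4m)$. This
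gives the second term when $m\le N/2$. For $m>N/2$, the second term is at most $2$.

It remains to treat the third term. If $s\ge\Lambda$ and $C\ge1$, this term is at most
\[
\frac Nm e^{-\Lambda}\le\frac{\min\{\kappa,N\}}m+\frac{\sigma^2}{mK\ep^2},
\]
which is already covered. So let $s<\Lambda$, and use (C).

The first round of a stage is a stopping time, and it contains no hit of that stage. The
number of hits is invariant under relabeling the devices. So the length of every stage
has the same law as that of the first. Let $p'=\min\{1,Kp\}$. Each hit determines a
device and $k+1$ rounds in which it is active, the last of them with a coin equal to
$1$. The expected number of hits in the first $n_1$ rounds is therefore at most
\[
Np'\binom{n_1}{k+1}\Big(\frac mN\Big)^{k+1}
\le Np'\Big(\frac{e\,n_1m}{(k+1)N}\Big)^{k+1}\le\frac b8
\quad\text{for}\quad
n_1=\Big\lfloor\frac{(k+1)N}{8m}\Big(\frac b{Np'}\Big)^{\frac1{k+1}}\Big\rfloor .
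\]
By Markov's inequality we may take $n_0=\max\{1,n_1\}$. Also,
\[
b/p'\ge c\max\{\min\{\kappa,N\},\ \sigma^2/(K\ep^2)\}\ge cNe^{-\Lambda}.
\]
Hence $n_0\ge ck\frac Nme^{-\Lambda/k}$. Since $a=\sqrt b$ in (C), Lemma \ref{lem:core}
gives $\lambda\ge ce^{-\sqrt{\kappa_0}\,ks}$.

Choose $k=\lceil(1+U)/s\rceil$, where $U=\sqrt{s\Lambda}\ge s$. Then $k\ge1/s$,
$\Lambda/k\le U$ and $ks\le1+2U$. Therefore $\lambda n_0\ge c\frac N{ms}e^{-CU}$, and
\eqref{eq:master} gives the third term.

Finally, $U\le\Lambda\le1+\ln N$ in (C). So $1/\lambda$ is bounded by a fixed power of
$N$ in all three instances. The hypothesis $L\Delta/\ep^2\ge N^C$ thus implies the
condition for \eqref{eq:T}. \hfill$\blacksquare$

\section{Proofs of Lemmas \ref{lem:core} and \ref{lem:hide}}\label{app:lowlem}

\subsection{Proof of Lemma \ref{lem:core}}

\underline{The chain.} Define $\vartheta>0$ by $2\cosh\vartheta=2+\tau$, so that
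$\vartheta\le\sqrt\tau$. Rows $2,\dots,\ell$ of $\Mb y=e_1$ show that $y_l$ is
proportional to $\cosh((\ell-l+\frac12)\vartheta)$. Since $y_1>0$, it follows that
$y_l\ge y_1e^{-(\ell-1)\sqrt\tau}\ge y_1e^{-1-\ell'\sqrt\tau}$ for all $l$.

The vector with entries $z_l=\max\{0,1-(l-1)/n\}$ has
$z^\top\Mb z\le\tau n+1/n\le3\sqrt\tau$. By the Cauchy--Schwarz inequality,
$y_1\ge z_1^2/(z^\top\Mb z)\ge1/(3\sqrt\tau)$. Hence $\alpha\le\sqrt3$, and
\[
G\ge a\sqrt{\tau ny_1}\,e^{-1-\ell'\sqrt\tau}\ge\frac a5e^{-\ell'\sqrt\tau}.
\]
With $\|v\|_{\Mb^{-1}}^2=v^\top\Mb^{-1}v$, we also have
\begin{equation}\label{eq:dual}
\|\alpha e_1\|_{\Mb^{-1}}=1,\qquad\|\beta o\|_{\Mb^{-1}}\le a .
\end{equation}
Thus $G\le a\le\sqrt b$.

\underline{One link.} For scalars $\gamma$ and $t$, let
\[
W(\gamma,t)=\max_{|z_l|\le\alpha y_l}
\Big\{\alpha\gamma z_1+\beta t\,o^\top z-\frac12z^\top\Mb z\Big\},
\]
with maximizer $z^*$. Then $\partial_1W=\alpha z_1^*$ and
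$\partial_2W=\beta o^\top z^*$. For $\gamma\in[0,1]$ the following hold.
\begin{itemize}
\item[(i)] $|\partial_2W|\le G$, by the box constraint.
\item[(ii)] $W(\gamma,0)=\gamma^2/2$ and $\partial_2W(\gamma,0)=\gamma G$, because
$z^*=\gamma\alpha y$ at $t=0$.
\item[(iii)] $\partial_2W(1,t)=G$ for $t\ge0$. Indeed, the gradient of the objective at
the top corner $\alpha y$ is $\beta to\ge0$, so this corner is optimal.
\item[(iv)] $\partial_1W$ is $a$-Lipschitz in $t$, and $\partial_2W$ is $a^2$-Lipschitz
in $t$. This follows from \eqref{eq:dual}, since $z^*$ is $a$-Lipschitz in $t$ in the
$\Mb$-norm.
\item[(v)] $\partial_1W$ is nondecreasing in $t$. Indeed, projected gradient ascent with
step $1/5$ converges to $z^*$. Its update preserves the coordinatewise order in $z$ and
$t$, because $I-\Mb/5$ and $o$ have nonnegative entries.
\end{itemize}

\underline{The function $\Phi$.} By (ii),
\[
\Phi(x)=\frac\lambda2\|x\|^2+\sum_{j,g}Y(x_{j,g})
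-\frac1b\sum_{j,g}\big[W(\Gamma_{j-1},x_{j,g})-W(\Gamma_{j-1},0)\big].
\]
By (i), $\Phi\ge\sum_{j,g}(\frac\lambda2x_{j,g}^2-\frac Gb|x_{j,g}|)\ge-T\lambda/2$.
Differentiating gives $\partial_{j,g}\Phi=p_{j,g}-E_j\,\partial_{j,g}\Gamma_j$, where
$E_T=0$ and
\begin{align*}
p_{j,g}&=\lambda x_{j,g}+Y'(x_{j,g})-\tfrac1b\partial_2W(\Gamma_{j-1},x_{j,g}),\\
E_j&=\tfrac1b\textstyle\sum_{g'}
\big[\partial_1W(\Gamma_j,x_{j+1,g'})-\partial_1W(\Gamma_j,0)\big]\qquad(j<T).
\end{align*}

Let $\Gamma_T(x)=0$ and $\eta=\|\nabla\Phi(x)\|$. Since $\lambda\le1$, we may assume that
$\eta<1$. If $x_{j,g}<0$, then $\partial_{j,g}\Gamma_j=0$. By (i), (ii), (iv) and
$a^2\le b$, we also have
$-\frac1b\partial_2W(\Gamma_{j-1},x_{j,g})\le\min\{1,|x_{j,g}|\}$. Hence
$\partial_{j,g}\Phi\le-\min\{1,|x_{j,g}|\}$. So the negative part $x^-$ of $x$ satisfies
$\|x^-\|\le\eta<1$. By (iv) and (v), $E_j\ge-(a/\sqrt b)\|x^-\|\ge-\eta$.

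Let $j$ be the first index with $\Gamma_j<1$, so that $\Gamma_{j-1}=1$. The set
$I=\{g:x_{j,g}<1/(2\sqrt b)\}$ has more than $b/4$ elements. Let $g\in I$. If
$x_{j,g}\ge0$, then (iii) gives $p_{j,g}\le-G/(2b)$. If $x_{j,g}<0$, then (ii) and (iv)
give $p_{j,g}\le-2|x_{j,g}|-G/b+|x_{j,g}|\le-G/b$. Since $\partial_{j,g}\Gamma_j\ge0$, we
obtain
\[
-\partial_{j,g}\Phi+\eta\,\partial_{j,g}\Gamma_j\ge\frac G{2b}\qquad(g\in I).
\]
Taking Euclidean norms over $I$ gives $\eta(1+\|\nabla\Gamma_j\|)\ge\lambda/4$. The
gradient of $\Gamma_j$ is bounded by an absolute constant, so the lemma follows.
\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:hide}}

We work in the unscaled variables and follow the run until round $R$ or the end of stage
$T-1$, whichever comes first. We label each core variable as \emph{known} or
\emph{unknown}. During stage $j$, all variables of levels below $j$ are known, and all
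those of levels above $j$ are unknown. In (A), a device in group $g$ treats as known, at
level $j$, only $x_{j,g}$ and its own $z_j$. In (B) and (C), the variables of level $j$
become known by the following rules.
\begin{enumerate}
\item The variable $x_{j,g}$, and $z_j$ of every device in group $g$, are known from the
start of the first round of the stage that has a hit in group $g$.
\item All of $z_j$ of a device is known from the start of its $(k+1)$-th visit in the
stage.
\item The variable $z_{j,l}$ of a device is known once the device has made $l-1$
pseudo-label queries in the stage.
\end{enumerate}
We may assume that every visit uses its full budget of queries. At each query, at least
half of the $x_{j,g}$ are unknown.

\underline{Answers avoid unknown directions.} An answer is built from the query point
and from a linear combination of the directions. The coefficients are partial derivatives
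of $h_g$, possibly modified by a coin, or the entries of the minimizer over $z$. We claim
that if all variables unknown before a query are small at the query point, then the
coefficient of every variable that is still unknown after the query is zero. We check the
terms of $h_g$ in turn.

The gates and the flattened $Y$ have zero derivative in every small $x$-variable. Next,
$\Gamma_{j'}=0$ for all $j'\ge j$, so the gate terms contribute nothing to $z_{j',1}$ for
$j'>j$. The variable $z_{j,1}$ is known. Flattened terms whose variables are all unknown
vanish locally, and this covers all chain terms and couplings above level $j$. A chain
term of level $j$ with exactly one unknown variable affects only pseudo-label queries,
and rule 3 makes that variable known after such a query.

This leaves the coupling of level $j$. If $x_{j,g}$ is known, then so are all variables
of this coupling. In (A) and (B) this is always the case for the querying device. In (C),
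suppose that $x_{j,g}$ is unknown. During its first $k$ visits the device makes at most
$kJ$ pseudo-label queries. So all $z_{j,l}$ with $l>\ell'$ are unknown, and the coupling
vanishes locally. In later visits $z_j$ is known. Such a visit is not a hit, so all its
coins are zero. If the $x$-derivative of the coupling is nonzero, then $j$ is the highest
level with this property, and the oracle erases it.

Exact minimization occurs only in (A) and (B). It separates over levels. At each level
above $j$, the point $z_{j'}=0$ is stationary and hence optimal. This proves the claim.

\underline{Unknown variables stay small.} Consider the masked run, in which every
coefficient of a variable that is unknown after the query is set to zero. Count the output
as one more query. By the claim and induction, the masked run equals the true run as long
as all unknown variables are small at the queries of the masked run.

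Fix a variable with direction $u$. Condition on the other directions, the active sets, the
coins and the random seed of the algorithm. List, in order, the queries at which the
variable is unknown. Let $w_1,w_2,\dots$ be their components in its block, after applying
$\Pi$ if this is a block of $\theta$. There are at most $Q$ of them, each of norm at most
$r_1$, where $Q$ and $r_1$ do not depend on $d_0$. In the masked run, $w_t$ depends on $u$
only through $\langle u,w_1\rangle,\dots,\langle u,w_{t-1}\rangle$. In (A), this uses that
devices do not communicate during their local computations.

Gram--Schmidt gives orthonormal vectors $\tilde w_1,\tilde w_2,\dots$ with $w_t$ in the
span of the first $t$ of them, and with $\tilde w_t$ determined by the earlier inner
products. Given these inner products, the rest of $u$ is uniform on a sphere of radius at
most $1$ in the orthogonal complement. So $\E\langle u,\tilde w_t\rangle^2\le2/d_0$ when
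$d_0\ge2Q$, and
\[
\Pr\Big(\max_t|\langle u,w_t\rangle|>\delta'\Big)
\le\frac{r_1^2}{\delta'^2}\,\E\sum_t\langle u,\tilde w_t\rangle^2
\le\frac{2Qr_1^2}{\delta'^2d_0}.
\]
There are at most $T(b+N\ell)$ variables. For large $d_0$, a union bound makes the total
failure probability at most $1/4$. The variables $x_{T,g}$ are unknown throughout the
first $T-1$ stages, so the lemma follows. \hfill$\blacksquare$

\end{document}
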